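# A Universal Law of Entropic Learning Curves at All Temperatures

Claude

*Autonomous unpublished manuscript*

Two universal laws are known for the entropic generalization error of a machine with $m$ parameters trained on $t$ examples. It is $H_0+m/(2t)$ for a stochastic machine of entropy $H_0$, and $m/t$ for a deterministic machine. We prove that these are the two ends of a single law. Uniformly in the temperature, zero included, the error of the Bayes algorithm is asymptotically $H_0+m/\{(1+\bar\rho)t\}$, where $\bar\rho\in[0,1]$ is a weighted average of the fraction of predictive variance that is due to noise. The law holds for any architecture with a regular decision boundary, and a companion law holds for the Gibbs algorithm. We also prove a bound that needs no asymptotics. For a perceptron drawn from a log-concave prior, the excess entropic error is at most $2m/(t+1)$ bits, for every $t$, every temperature, and every input distribution.

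## 1 Introduction

The most useful statements about learning curves are those that do not depend on the architecture of the machine. Amari and Murata (1993) found such a statement for stochastic machines: the entropic generalization error behaves as $H_0+m/(2t)$. They noted that their method fails at zero temperature, where the Fisher information diverges. There a different argument gives $m/t$ (Amari 1993; see also Amari *et al.* 1992).

A deterministic machine is a limit of stochastic ones, and the coefficient $m/2$ does not depend on the temperature. Yet it doubles in the limit. Neither theorem therefore describes a machine whose noise is small on the scale set by the number of examples. Such sharply peaked machines are again of practical interest (Liu *et al.* 2026).

The problem has been approached from three sides. The first is information-theoretic. The cumulative entropic loss is governed by the dimension of the model in the Hellinger metric (Clarke and Barron 1990; Haussler and Opper 1997). This explains each coefficient at a fixed temperature, but not the passage from one to the other.

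The second approach is statistical-mechanical (Györgyi and Tishby 1990; Opper and Haussler 1991), and it has been made rigorous for perceptrons by Barbier *et al.* (2019). It gives the whole curve at any noise level, for particular machines and input distributions in the limit $m\to\infty$.

The third approach seeks finite-sample bounds for the perceptron, that is, for logistic regression. For general inputs these bounds contain a factor $\log t$ (Haussler *et al.* 1994; Kakade and Ng 2005; Foster *et al.* 2018) or a term that diverges at low temperature (Mourtada and Gaïffas 2022). For Gaussian inputs, the maximum likelihood estimator attains the order $m/t$ once $t/m$ exceeds a multiple of the inverse temperature (Chardon *et al.* 2024).

We now state our results. Given an input $x$, let $p$ be the probability that a machine drawn from the posterior answers $1$, and let $P$ be the posterior mean of $p$. The predictive variance $P(1-P)$ has two parts, one from the noise of the machines and one from their disagreement. The share of the first is the *noise fraction*
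$$\rho(x)=\frac{\text{posterior mean of }p(1-p)}{P(1-P)}.$$
Let $\bar\rho$ and $\tilde\rho$ be its averages weighted by the excess losses of the Bayes and Gibbs algorithms.

**Theorem.** *Universal Law at All Temperatures. For the Bayes algorithm, uniformly down to zero temperature,*
$$\langle e(t)\rangle_{\rm gen}=H_0+\frac{m+o(1)}{(1+\bar\rho)\,t}.$$

**Theorem.** *Law for the Gibbs Algorithm. Uniformly down to temperatures of order $1/t$,*
$$\langle e(t)\rangle_{\rm gen}=H_0+\frac{m+o(1)}{\tilde\rho\,t},\qquad \langle e(t)\rangle_{\rm train}=H_0+o(1/t).$$

**Theorem.** *Two-Bit Theorem. If the machine is linear in its parameters and the true machine is drawn from a log-concave prior, then the Bayes algorithm satisfies*
$$\langle e(t)\rangle_{\rm gen}\le H_0+\frac{2m\log 2}{t+1}$$
*for every $t$, every temperature, and every input distribution.*

The Bayes and Gibbs generalization curves of Amari and Murata are the case $\rho=1$, and Amari's curve is the case $\rho=0$. Between them the posterior is neither Gaussian nor uniform on a polyhedron, and its shape depends on the architecture. The identities hold nevertheless. The third theorem has neither the logarithm nor the temperature term of the bounds cited above. Several of those bounds hold for every true machine, whereas ours is an average over the prior. We show that this restriction is necessary.

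Some of the tools are classical. The treatment of likelihood ratios follows Ibragimov and Has'minskii (1981). For a one-parameter problem with a smoothed jump, Amiri and Dachian (2021) obtained the regular and the discontinuous behaviors on the two sides of the critical scale. We also use the equipartition theorem of statistical mechanics, and the exchange of the true machine with a posterior sample (Nishimori 2001). The new ingredients are an identity and an inequality, Lemmas 1 and 5, that convert equipartition into statements about entropic loss.

## 2 Stochastic Machines and Their Decision Boundaries

A machine with parameter $w\in\mathcal W\subset\mathbf R^m$ receives an input $x$ from a closed subset of $\mathbf R^n$. It emits $y=\pm1$ with probability
$$p(y\mid x,w)=k\{\beta y f(x,w)\},\qquad k(z)=\frac1{1+e^{-z}}.\tag{2.1}$$
The temperature $1/\beta$ is known to the learner. For $\beta=\infty$, (2.1) means its pointwise limit.

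The $t$ training examples are independent. Their inputs have distribution $P_X$, and their outputs come from the true machine $w_0$, whose conditional entropy is $H_0$. A prior density $q$ and the examples determine the posterior $Q$. We write $E_Q$ for the posterior average, and $\langle\ \rangle$ for the average over the training examples and a new example.

In Sections 3 and 4, the objects $f$, $P_X$, $q$, and $w_0$ are fixed and satisfy four conditions.

**(a)** $\mathcal W$ is compact and $w_0$ is an interior point. The density $q$ is bounded, and it is continuous and positive at $w_0$.

**(b)** For some constant $A$, we have $|f(x,w)-f(x,w')|\le A|w-w'|$. Also $\Pr\{|f(x,w)|\le r\}\le Ar$ for all $r>0$ and all $w$ near $w_0$.

**(c)** On a layer $|f(x,w_0)|<s_0$ we have $P_X=\int\nu_s\,ds$, where $\nu_s$ is a finite measure on $\{x:f(x,w_0)=s\}$ and $\nu_s\to\nu_0$ weakly as $s\to0$. Almost every $x$, under both $P_X$ and $\nu_0$, is *smooth*, meaning that $\nabla_wf$ exists and is jointly continuous near $(x,w_0)$.

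**(d)** Let $\nu$ be the image of $\nu_0$ under $a(x)=\nabla_wf(x,w_0)$. Its support spans $\mathbf R^m$. Moreover, $\Pr\{f(x,w)f(x,w_0)<0\}>0$ for every $w\ne w_0$.

Conditions (b) and (c) hold, for example, when $f$ is continuously differentiable, the inputs have a continuous density of compact support, and $\nabla_xf(x,w_0)\neq0$ on the decision boundary. They also allow kinks that cross the boundary transversally. Condition (d) says that every change of the parameter moves the boundary. Thus symmetries of the network are removed, and the overall scale of $f$ is absorbed in $\beta$.

## 3 Generalization Error in Terms of the Noise Fraction

Let $h(p)$ be the binary entropy and $D(p\|r)$ the binary Kullback divergence, both with natural logarithms. Put $p_w=p(1\mid x,w)$. The Bayes algorithm predicts the output $1$ with probability $P=E_Qp_w$. Its loss $e(t)$ is minus the logarithm of the probability that it gives to the new output. Hence
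$$\langle e(t)\rangle_{\rm gen}=H_0+\langle K\rangle,\qquad K(x)=D(p_{w_0}\|P).\tag{3.1}$$
The noise fraction and its weighted average are
$$\rho(x)=\frac{E_Q[p_w(1-p_w)]}{P(1-P)}\in[0,1],\qquad \bar\rho=\frac{\langle\rho K\rangle}{\langle K\rangle},\tag{3.2}$$
with $0/0=0$.

The noise fraction also relates training to generalization. If $(x,y)$ is added to the training examples, the predictive probability of the opposite answer $-y$ at $x$ is multiplied by exactly $\rho(x)$.

**Theorem 1.** *Universal Law at All Temperatures. As $t\to\infty$,*
$$\sup_{1\le\beta\le\infty}\big|\,t\langle(1+\rho)K\rangle-m\,\big|\to0.\tag{3.3}$$
*Equivalently, $\langle e(t)\rangle_{\rm gen}=H_0+\{m+o(1)\}/\{(1+\bar\rho)t\}$ uniformly in $\beta$.*

In particular, the two known coefficients bound the asymptotic coefficient at every temperature. The next theorem locates the passage from one to the other.

**Theorem 2.** *Crossover Theorem. There is a continuous function $\Gamma$ on $[0,\infty]$, determined by $\nu$ alone, such that*
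$$\langle e(t)\rangle_{\rm gen}=H_0+\frac{\Gamma(t/\beta)+o(1)}t\tag{3.4}$$
*uniformly in $1\le\beta\le\infty$. It satisfies*
$$\Gamma(0)=m,\qquad \Gamma(\infty)=\frac m2,\qquad \frac m2<\Gamma(\tau)<m\quad(0<\tau<\infty).$$

Thus the law $m/(2t)$ holds if and only if $t/\beta\to\infty$, and the law $m/t$ holds if and only if $t/\beta\to0$. At low temperature, $t/\beta$ is proportional to the expected number of training outputs reversed by noise. A machine learns as a deterministic one until such reversals begin to appear.

## 4 Learning Curves for the Gibbs Algorithm

The Gibbs algorithm uses one machine drawn from $Q$. Its generalization error is $H_0+\langle K_g\rangle$, where
$$K_g(x)=E_QD(p_{w_0}\|p_w).\tag{4.1}$$
Its training error is its average loss on the training examples. By symmetry among the examples, $\langle e(t+1)\rangle_{\rm train}=H_0+\langle K_{\rm tr}\rangle$, where
$$K_{\rm tr}(x)=\sum_yp(y\mid x,w_0)\frac{E_Q[-p(y\mid x,w)\log p(y\mid x,w)]}{E_Q\,p(y\mid x,w)}-h(p_{w_0}).\tag{4.2}$$
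Here $Q$ is based on $t$ examples, and outputs of true probability zero are omitted.

**Theorem 3.** *Law for the Gibbs Algorithm. For every constant $B>0$,*
$$\sup_{1\le\beta\le Bt}\big|\,t\langle\rho K_g\rangle-m\,\big|\to0,\qquad \sup_{1\le\beta\le\infty}\big|\,t\langle K_{\rm tr}\rangle\,\big|\to0.\tag{4.3}$$

This gives the form in the Introduction, with $\tilde\rho=\langle\rho K_g\rangle/\langle K_g\rangle$. Zero temperature is excluded from the first statement because a single wrong deterministic machine has infinite entropic error.

## 5 Learning Curves for a Finite Number of Examples

We now drop conditions (a)–(d) and consider the perceptron
$$f(x,w)=w\cdot\phi(x)+\phi_0(x),\qquad w\in\mathbf R^m,\tag{5.1}$$
with arbitrary measurable features. The true machine is drawn from the prior, and $\langle\ \rangle$ and $H_0$ include this average. We assume that $q$ is log-concave. Gaussian and Laplace priors are examples, as are uniform priors on convex bodies.

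**Theorem 4.** *Two-Bit Theorem. Let $0<\beta\le\infty$. For any inputs $x_1,\dots,x_N$, the conditional mutual informations satisfy*
$$\sum_{i=1}^N I\big(w;y_i\mid (y_j)_{j\ne i}\big)\le 2m\log2.\tag{5.2}$$
*Consequently, for every input distribution and every $t\ge0$, the Bayes algorithm satisfies*
$$\langle e(t)\rangle_{\rm gen}\le H_0+\frac{2m\log2}{t+1}.\tag{5.3}$$
*If $\beta<\infty$ and the prior is Gaussian with covariance $\Sigma$, then $m$ in (5.3) can be replaced by*
$$m^*=m-\langle{\rm tr}(\Sigma^{-1}C_{t+1})\rangle,$$
*where $C_{t+1}$ is the posterior covariance after $t+1$ examples. In this case $\langle\rho K_g\rangle=m^*/(t+1)$ exactly.*

The number $m^*$ corresponds to the effective number of parameters of MacKay (1992). Inequality (5.2) is an entropic counterpart of the capacity of two patterns per weight (Cover 1965). Two examples with $\beta=\infty$ show the limits of the theorem.

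*The constant in (5.2) is best possible.* Take the uniform prior on $[0,1]^m$ and the $m(L-1)$ inputs for which $f=w_j-i/L$, with $1\le j\le m$ and $1\le i<L$. With probability $2/L$, a given output is a fair bit conditionally on the others. Otherwise it is determined by them. The sum in (5.2) is therefore $2m(1-1/L)\log2$.

*No bound of order $m/t$ holds for every true machine and every input distribution.* Let $m=2$ and $f=w\cdot x-1$, with inputs uniform on $t\ge3$ distinct points $x_j$ of the unit circle. Give prior mass $1/2$ to $w=0$. Give mass $1/(2t)$ to each $(1+\eta)x_j$, where $\eta>0$ is so small that this machine answers $1$ only at $x_j$.

With probability $(1-1/t)^t/(2t)\ge1/(8t)$, the new output is $1$ and all training outputs are $-1$. The predictive probability is then at most $1/t$, so the error is at least $(\log t)/(8t)$. The Bayes algorithm is optimal on average, so every algorithm has at least this error for some true machine.

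## Conclusions

The stochastic and deterministic learning curves are cases of one identity, $t\langle(1+\rho)K\rangle\to m$, which holds irrespective of architecture and temperature. The factor two between them is the value of $1+\rho$ when all predictive variance is noise. For perceptrons with log-concave priors, the same mechanism bounds the curve at every sample size.

Theorems 1–3 concern faithful, identifiable machines with fixed $m$. They do not cover singular true machines. We have not proved that $\Gamma$ is monotone. For independent inputs, the best constant in (5.3) lies between $1$ and $2\log2$, and we have not determined it.

## Appendix: Mathematical Proofs

The letters $c$ and $C$ denote positive constants that may change from line to line. We use $k'=k(1-k)$ and $k'(z+r)\le e^{|r|}k'(z)$.

### A.1 A Single Example

Let $U$ be a real random variable of finite variance, and let $U'$ be an independent copy. Given $U$, let $y=1$ with probability $k(U)$, and let $y=-1$ otherwise. Put
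$$P=Ek(U),\qquad \rho=\frac{Ek'(U)}{P(1-P)},$$
$$I=ED(k(U)\|P)=h(P)-Eh(k(U)),\qquad v=E\,{\rm Cov}(U,k(U)\mid y).$$

**Lemma 1.** *We have*
$$v=\rho\,{\rm Cov}(U,k(U))=\rho\,ED(k(U)\|k(U')).\tag{A1}$$
*If all these quantities are computed for $U-b$ in place of $U$, then*
$$\int_{-\infty}^\infty v\,db=\int_{-\infty}^\infty(1+\rho)I\,db.\tag{A2}$$

*Proof.* Since $y$ takes two values,
$${\rm Cov}\big(E[U\mid y],E[k(U)\mid y]\big)=\frac{{\rm Cov}(U,k(U))\,{\rm Var}\,k(U)}{P(1-P)}.$$
Also ${\rm Var}\,k(U)=(1-\rho)P(1-P)$. The law of total covariance gives the first equality in (A1). The second follows from
$$D(k(z)\|k(z'))+D(k(z')\|k(z))=(z-z')\{k(z)-k(z')\}.$$

Let $\zeta$ be independent of $U$ with distribution function $k$. Let $F$ be the distribution function of $V=U+\zeta$, and put $T=k^{-1}\circ F$. Since $\Pr\{V>b\mid U\}=k(U-b)$, the quantities for $U-b$ satisfy
$$P=1-F(b),\qquad \rho=\frac{F'(b)}{F(b)\{1-F(b)\}}=T'(b).$$
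Differentiation in $z$ shows that $E[\zeta1_{\zeta>-z}]=h(k(z))$. Therefore
$$S:={\rm Cov}(V,1_{V>b})={\rm Cov}(U,k(U-b))+h(P)-I,$$
and (A1) becomes
$$v=\rho\{S-h(P)+I\}.\tag{A3}$$

The variable $T(V)$ has the law of $\zeta$, so its mean is zero. Fubini's theorem and an integration by parts, using $h'=-k^{-1}$, give
$$\int\rho S\,db={\rm Cov}(V,T(V))=\int bT(b)F'(b)\,db=\int h(P)\,db.$$
Both steps are valid because $0\le T'\le1$ and $V$ has finite variance. The substitution $z=T(b)$ gives
$$\int\rho\,h(P)\,db=\int h(k(z))\,dz=\int Eh(k(U-b))\,db.$$
Subtracting these finite integrals, we obtain $\int\rho\{S-h(P)\}db=\int I\,db$. With (A3), this proves (A2). ∎

### A.2 The Boundary Model

For $0\le\tau<\infty$, consider inputs $(\sigma,a)\in\mathbf R\times\mathbf R^m$ and machines $u\in\mathbf R^m$. The machine $u$ answers $y$ with probability $k\{y(\sigma+a\cdot u)/\tau\}$, interpreted as a limit when $\tau=0$. The true machine is $u=0$. The training set $\Xi$ is a Poisson process of points $(\sigma_i,a_i,y_i)$ with intensity $k(y\sigma/\tau)\,d\sigma\,\nu(da)$. Put
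$$\Lambda(u)=\prod_i\frac{k\{y_i(\sigma_i+a_i\cdot u)/\tau\}}{k(y_i\sigma_i/\tau)},\qquad Z=\int\Lambda(u)\,du,\qquad Q=\Lambda/Z.$$

These objects are well defined. For $\tau>0$, almost surely only finitely many $y_i\sigma_i$ are negative, and $\sum_i e^{-|\sigma_i|/\tau}<\infty$. Since $|a_i|\le A$, the numerators and denominators have positive products, and $\log\Lambda$ is a smooth concave function that can be differentiated termwise.

By (d), finitely many of the vectors $y_ia_i$ positively span $\mathbf R^m$, almost surely. Hence $\Lambda$ decays exponentially. For $\tau=0$, it is almost everywhere the indicator of a bounded polyhedron with $0$ in its interior.

Define $K,\rho,K_g,K_{\rm tr}$ at a new input $(\sigma,a)$ as before. For any such quantity $X$, put
$$[X]_\tau=E\iint X(\sigma,a)\,d\sigma\,\nu(da).$$

**Lemma 2.** *For $0<\tau<\infty$,*
$$[(1+\rho)K]_\tau=[\rho K_g]_\tau=m,\qquad [K_{\rm tr}]_\tau=0,\qquad 0<[\rho K]_\tau<[K]_\tau.$$

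*Proof.* Let $\theta_u\Xi$ be obtained by replacing every $\sigma_i$ with $\sigma_i+a_i\cdot u$. Reweighting by $\Lambda(u)$ makes $u$ the true machine, and $\theta_u$ preserves $d\sigma\,\nu(da)$. Thus $E[\Lambda(u)G(\theta_u\Xi)]=EG(\Xi)$ for every $G\ge0$.

We also have $\Lambda_{\theta_u\Xi}(u')=\Lambda_\Xi(u+u')/\Lambda_\Xi(u)$, so that $1/Z_\Xi=Q_{\theta_u\Xi}(-u)$. It follows that
$$E\int Q_\Xi(u)G(\theta_u\Xi)\,du=\int E[Q_\Xi(-u)G(\Xi)]\,du=EG(\Xi).$$
Let $\mathcal L$ be the law of $U=(\sigma+a\cdot u)/\tau$ under $Q$. Apply the last identity to $G=\iint\Psi(\sigma/\tau,\mathcal L)\,d\sigma\,d\nu$, where $\Psi\ge0$, and translate $\sigma$. We obtain
$$[\Psi(\sigma/\tau,\mathcal L)]_\tau=[E_Q\Psi(U,\mathcal L)]_\tau.\tag{A4}$$
Inside the bracket, therefore, the true machine can be replaced by a posterior sample. By Lemma 1,
$$[(1+\rho)K]_\tau=[(1+\rho)I]_\tau=[v]_\tau=[\rho K_g]_\tau.$$
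By (A4), the two terms of (4.2) both have the finite bracket $[E_Qh(k(U))]_\tau$. Hence $[K_{\rm tr}]_\tau=0$.

We next compute $[v]_\tau$. Put $\Phi=-\log\Lambda$, $\bar u=E_Qu$, and $U_i=(\sigma_i+a_i\cdot u)/\tau$. Integration by parts along rays from $\bar u$ gives the equipartition identity
$$m=E_Q\big[(u-\bar u)\cdot\{\nabla\Phi(u)-\nabla\Phi(\bar u)\}\big]=\sum_i{\rm Cov}_Q(U_i,k(U_i)).$$
The sum and the expectation can be exchanged because every summand $(U_i-E_QU_i)\{k(U_i)-k(E_QU_i)\}$ is nonnegative.

The Mecke formula for a Poisson process of intensity $\lambda$ states that $E\sum_{z\in\Xi}G(z,\Xi)=\int EG(z,\Xi\cup\{z\})\lambda(dz)$ for $G\ge0$ (Last and Penrose 2018, Theorem 4.1). It gives
$$m=\Big[\sum_yk(y\sigma/\tau)\,{\rm Cov}(U,k(U)\mid y)\Big]_\tau.$$
By (A4), the right side equals $[v]_\tau$.

Finally, $K=0$ when $a=0$, and $0<\rho<1$ when $a\ne0$. Since $0<[K]_\tau<\infty$, the strict inequalities follow. ∎

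### A.3 Concentration of the Posterior

Consider a sequence $t\to\infty$ along which $\beta=\beta_t$ converges in $[1,\infty]$ and $\tau_t=t/\beta_t\to\tau\in[0,\infty]$. Constants may depend on the sequence. Put
$$\delta=1/t\quad(\tau<\infty),\qquad \delta=(t\beta)^{-1/2}\quad(\tau=\infty),\qquad w=w_0+\delta u.$$
Let $\Lambda_t(u)$ be the likelihood ratio of $w$ to $w_0$, and let $E$ average over the training examples. Define
$$Z_{>r}=\int_{|u|>r}\Lambda_t(u)q(w_0+\delta u)\,du,\qquad M(r)=-\log Q\{|u|\le r\},$$
and define $Z_{\le r}$ similarly.

**Lemma 3.** *There is $s_1>0$ such that, for large $t$ and all $r>0$,*
$$E|\Lambda_t(u)-\Lambda_t(u')|\le C|u-u'|^{1/2}\quad\text{if }|u|,|u'|\le s_1/\delta,\ |u-u'|\le1,\tag{A5}$$
$$EZ_{>r}^{1/2}\le Ce^{-cr},\qquad EM(r)^2\le Cr^{-1/8}e^{-cr}.\tag{A6}$$

*Proof.* We first estimate Hellinger distances. Put $\chi(z,z')=\sum_y\{k(yz)^{1/2}-k(yz')^{1/2}\}^2$. The derivative of $\arcsin k(z)^{1/2}$ is comparable to $e^{-|z|/2}$. Hence, up to absolute constant factors,
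$$\chi(z,z')\asymp\min(|z-z'|,1)^2\,e^{-{\rm dist}(0,[z,z'])}.\tag{A7}$$
Let $d^2(w,w')$ be the average of $\chi\{\beta f(x,w),\beta f(x,w')\}$ over $x$. With $L=A\beta|w-w'|$, condition (b) and (A7) give, near $w_0$,
$$d^2(w,w')\le C\min(L,1)^2\frac{L+1}\beta\le C\min(\beta|w-w'|^2,|w-w'|).$$

For a lower bound, fix a unit vector $e$. By (c) and (d), the support of $\nu_0$ contains a smooth point with $a(x)\cdot e\ne0$. On an open neighborhood $O$ of this point, $\nabla_wf(x,w)\cdot e'$ has one sign and modulus at least $c$, for $w$ near $w_0$ and $e'$ near $e$. Weak convergence gives $\nu_s(O)\ge c$ for small $s$.

Cover the unit sphere by finitely many such neighborhoods of $e$. We obtain $s_1\in(0,1)$ with the following property. If $r=|w-w_0|\le s_1$, then $f(x,w)-f(x,w_0)$ has one sign and modulus at least $cr$ on a set $O$ with $\nu_s(O)\ge c$ for $|s|\le s_1$.

Integrate over $s$ of the opposite sign with $|s|\le\min\{s_1,\max(1/\beta,cr)\}$. The distance in (A7) is then at most $1$, and so
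$$d^2(w,w_0)\ge c\min(\beta r^2,r).$$
Both estimates extend to $\beta=\infty$ by bounded convergence. Independence and the choice of $\delta$ now give, for $|u|,|u'|\le s_1/\delta$ and $|u-u'|\le1$,
$$E\Lambda_t(u)^{1/2}\le e^{-c\min(|u|,|u|^2)},\qquad E\{\Lambda_t(u)^{1/2}-\Lambda_t(u')^{1/2}\}^2\le C|u-u'|.$$
Since $E\Lambda_t\le1$, the Schwarz inequality gives (A5).

For $j\ge1$, cut the shell $B_j=\{j\le|u|<j+1,\ |u|\le s_1/\delta\}$ into at most $C(j/\eta)^m$ pieces of diameter at most $\eta\le1$. Choose a point $u_i$ in each piece. On that piece,
$$\Lambda_t(u)\le2\Lambda_t(u_i)+2\{\Lambda_t(u)^{1/2}-\Lambda_t(u_i)^{1/2}\}^2.$$
Therefore
$$E\Big(\int_{B_j}\Lambda_t\,du\Big)^{1/2}\le C(j/\eta)^me^{-cj}+C(j^m\eta)^{1/2}.$$
The choice $\eta=e^{-cj/(2m)}$ makes this exponentially small in $j$. The unit ball contributes at most a constant.

For distant machines we use Wald's consistency argument. Let $|w-w_0|\ge s_1$. On the ball of radius $\gamma$ about $w$, we have $E\sup\Lambda_t^{1/2}\le\alpha^t$, where
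$$\alpha=\int\sum_y\big[k\{\beta(yf(x,w)+A\gamma)\}\,k\{\beta yf(x,w_0)\}\big]^{1/2}dP_X.$$
Let $t\to\infty$ and then $\gamma\to0$. The upper limit of $\alpha$ is at most $1-d^2(w,w_0)/2$ if $\lim\beta_t$ is finite. Otherwise it is at most $\Pr\{f(x,w)f(x,w_0)\ge0\}$. Both numbers are less than $1$ by (d).

By a finite cover, the distant machines contribute at most $C\delta^{-m/2}e^{-ct}$ to $EZ_{>r}^{1/2}$. They contribute nothing when $r>C/\delta$. Since $1/\delta\le t$, the first bound in (A6) follows.

For $r\le1$, (A5) with $u'=0$ and Markov's inequality give $\Pr\{Z_{\le r}<cr^m\}\le Cr^{1/2}$. Using this at all radii up to $r$, we get $EZ_{\le r}^{-1/(4m)}\le C\min(r,1)^{-1/4}$ for every $r>0$. Finally,
$$M(r)^2=\log^2(1+Z_{>r}/Z_{\le r})\le C(Z_{>r}/Z_{\le r})^{1/(8m)}.$$
The Schwarz and Jensen inequalities give the second bound in (A6). ∎

### A.4 Convergence of the Errors

For $\tau=\infty$, define
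$$[K]_\infty=[\rho K]_\infty=m/2,\qquad [\rho K_g]_\infty=m,\qquad [K_{\rm tr}]_\infty=0.$$

**Lemma 4.** *Let $t\to\infty$ and $t/\beta_t\to\tau\in[0,\infty]$, with $\beta_t\ge1$. Then $t\langle X\rangle\to[X]_\tau$ for $X=K,\rho K,K_{\rm tr}$. If $\tau>0$, the same holds for $X=\rho K_g$.*

*Proof.* By passing to subsequences, we may assume that $\beta_t$ converges. We use two principles.

(i) Suppose that finite measures $\omega_t$ converge weakly to $\omega$, and that $g_t$ are uniformly bounded. Suppose that, for $\omega$-almost every $x$, we have $g_t(x_t)\to g(x)$ whenever $x_t\to x$ through given sets carrying $\omega_t$. Then $\int g_t\,d\omega_t\to\int g\,d\omega$. This is the extended continuous mapping theorem (van der Vaart and Wellner 1996, Theorem 1.11.1).

(ii) Suppose that the finite-dimensional laws of $\Lambda_t$ converge to those of $\Lambda$, where $\Lambda$ is the likelihood of Section A.2 or a nondegenerate Gaussian likelihood. Let $\varphi_t\to\varphi$ almost everywhere, with $\varphi_t$ nonrandom and $|\varphi_t(u)|\le C(1+|u|^2)$. Then $E_Q\varphi_t$ converges in law to $\int\varphi\Lambda/\int\Lambda$, jointly for finitely many such functions.

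To prove (ii), restrict the integrals to a large ball by (A6). There, $E\Lambda_t\le1$ allows us to replace $\varphi_t(u)q(w_0+\delta u)$ by $\varphi(u)q(w_0)$. By (A5), we can replace $\Lambda_t$ by its values on a fine grid. The resulting finite sums converge in law. Their limits tend almost surely to the required integrals as the grid is refined and the ball grows.

*Case $\tau<\infty$.* Put $\sigma=tf(x,w_0)$. The training examples with $|\sigma|\le R$ have mean measure $k(y\sigma/\tau_t)\,d\sigma\,\nu_{\sigma/t}(dx)$. By (c), they converge in law to a Poisson process with intensity $k(y\sigma/\tau)\,d\sigma\,\nu_0(dx)$. If $x_t$ tends to a smooth point $x$ and $tf(x_t,w_0)\to\sigma$, then
$$tf(x_t,w_0+u/t)\to\sigma+a(x)\cdot u.$$
Hence the corresponding finite products in $\Lambda_t(u)$ converge in law, jointly for finitely many $u$.

The product of the other factors is itself a likelihood ratio. By (A7) and (b), its squared Hellinger distance from $1$ is at most $C_u(1+R)e^{-cR}$ for $R>A|u|$. Letting $R\to\infty$ proves the hypothesis of (ii).

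Now take a new input with $\sigma>0$; the other sign is symmetric. Put $z=\sigma/\tau_t$ and $M=M(\sigma/(2A))$. On $|u|\le\sigma/(2A)$ we have $\sigma/2\le tf(x,w)\le3\sigma/2$. Thus
$$P\ge e^{-M}k(z/2),\qquad 1-P\ge e^{-M-z/2}k(-z).\tag{A8}$$
This gives $K\le M+2e^{-z/2}$, also when $z=\infty$. Concavity of $-p\log p$ gives $-h(k(z))\le K_{\rm tr}\le K$. For $\tau>0$, splitting the posterior at $|u|=\sigma/(2A)$ gives
$$K_g\le2e^{-z/2}+\frac A{\tau_t}E_Q\big[|u|1_{|u|>\sigma/(2A)}\big].$$
Since $Q\{|u|>r\}\le M(r)$, (A6) shows that every $X$ in the lemma satisfies
$$\{EX(x)^2\}^{1/2}\le C|\sigma|^{-1/16}e^{-c|\sigma|}.\tag{A9}$$

Fix $\sigma>0$, and let $x_t$ tend to a smooth $x$ with $tf(x_t,w_0)=\sigma$. We claim that $X(x_t)$ converges in law to $X(\sigma,a(x))$ of the boundary model. For $\tau>0$, this follows directly from (ii).

For $\tau=0$, the limit of $P$ is positive. The terms with $y=-1$ in $K$ and $K_{\rm tr}$ tend to zero in probability by (A8), and (ii) applies to the other terms. Moreover, $\rho K$ tends to zero in probability. Indeed, $\rho\to0$ where the limit of $P$ is below $1$, and $K\to0$ where it equals $1$. This proves the claim.

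By (A9), the expectations converge as well, and
$$t\langle X\rangle=\int_{|\sigma|<ts_0}d\sigma\int EX(x)\,\nu_{\sigma/t}(dx)+o(1).$$
We may take $s_0$ so small that the masses of $\nu_s$ are bounded. Principle (i) applies to the inner integral, and dominated convergence applies to the outer one. The limit is $[X]_\tau$.

*Case $\tau=\infty$.* Put
$$\varepsilon=\beta\delta\to0,\qquad z=\beta f(x,w_0),\qquad \Delta=\{f(x,w)-f(x,w_0)\}/\delta,$$
so that $|\Delta|\le A|u|$. The measures
$$\omega_t=t\varepsilon^2k'(z)P_X=\beta k'(z)P_X$$
converge weakly to a measure $\omega$. It equals $\nu_0$ if $\beta_t\to\infty$, and it is equivalent to $P_X$ otherwise. In both cases, the sets $O$ in Lemma 3 show that $G=\int aa^Td\omega$ is positive definite.

Write $\pi_y=k(yz)$ and $r_y=\log\{p(y\mid x,w)/\pi_y\}$. For fixed $u$,
$$r_y=y(1-\pi_y)\varepsilon\Delta-\tfrac12\varepsilon^2\Delta^2k'(z)\{1+O(\varepsilon)\}.$$
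Sum this over the training examples. The first terms are independent, centered, and uniformly small. By (i), their total covariance at $u,u'$ tends to $u^TGu'$. The sum of the second terms has mean tending to $-u^TGu/2$ and variance $O(\varepsilon^2)$. By the central limit theorem, (ii) applies with the limiting posterior $N(\bar u,G^{-1})$, where $\bar u\sim N(0,G^{-1})$.

Put $Y=E_Qe^{c_0|u|}$. By (A6), $EY^4\le C$ for a sufficiently small $c_0>0$. For all $x$ and $u$, we have $|r_y|\le\varepsilon|\Delta|$ and
$$r_y=y(1-\pi_y)\varepsilon\{\Delta+O(\varepsilon\Delta^2e^{\varepsilon|\Delta|})\}.$$
Since $\sum_y\pi_ye^{r_y}=1$, the errors can be written as
$$K=\sum_y\pi_y\{E_Qe^{r_y}-1-\log E_Qe^{r_y}\},\qquad K_g=\sum_y\pi_yE_Q[e^{r_y}-1-r_y],$$
$$K_{\rm tr}=K_g-\sum_y\pi_y\frac{{\rm Cov}_Q(e^{r_y},r_y)}{E_Qe^{r_y}}.$$
We have $\sum_y\pi_y(1-\pi_y)^2=k'(z)$ and $K\le K_g$. For large $t$, also $1/E_Qe^{r_y}\le Y$. Hence these three errors, divided by $\varepsilon^2k'(z)$, are at most $CY^2$ in modulus. Up to terms tending to zero in probability, the three ratios are
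$$\tfrac12(E_Q\Delta)^2,\qquad \tfrac12E_Q\Delta^2,\qquad \tfrac12E_Q\Delta^2-{\rm Var}_Q\Delta.$$
Furthermore, $\rho=E_Qe^{r_1+r_{-1}}/(E_Qe^{r_1}E_Qe^{r_{-1}})\to1$ in probability.

Let $x_t$ tend to a smooth $x$. By (ii) and uniform integrability, the expectations of the three ratios tend to $\frac12a^TG^{-1}a$, $a^TG^{-1}a$, and $0$. A factor $\rho$ does not change these limits. Integrate against $\omega_t$, using (i) and $\int a^TG^{-1}a\,d\omega=m$. This gives the stated values. ∎

**Proof of Theorems 1–3.** For $X=K,\rho K,K_{\rm tr}$, the function $\tau\mapsto[X]_\tau$ is continuous on $[0,\infty]$. To see this, let finite values $\tau_j$ tend to $\tau$. By Lemma 4, we can choose $t_j\ge\max(j,\tau_j)$ so that, at $\beta=t_j/\tau_j$, the number $t_j\langle X\rangle$ is within $1/j$ of $[X]_{\tau_j}$. Applying Lemma 4 to this sequence gives $[X]_{\tau_j}\to[X]_\tau$.

Lemma 2 therefore yields $[(1+\rho)K]_\tau=m$ and $[K_{\rm tr}]_\tau=0$ on all of $[0,\infty]$. It also yields $[\rho K_g]_\tau=m$ on $(0,\infty]$. Define $\Gamma(\tau)=[K]_\tau$. In the boundary model with $\tau=0$ we have $\rho=0$, so $\Gamma(0)=m$. The strict bounds on $\Gamma$ follow from the last assertion of Lemma 2.

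If one of the uniform statements failed, it would fail along a sequence on which $t/\beta$ converges in $[0,\infty]$. For the first statement of (4.3), the limit would be at least $1/B$. This contradicts Lemma 4. ∎

### A.5 The Two-Bit Theorem

We return to the notation of Section A.1. Convolutions and linear images of log-concave distributions are log-concave (Prékopa 1973).

**Lemma 5.** *If $U$ is log-concave or constant, then $I\le(2\log2)\,v$.*

*Proof.* Put $\kappa=1/(2\log2)$. By (A1) and convexity of $D$, we have $v\ge\rho I$. This settles the case $\rho\ge\kappa$. We shall prove, at $b=0$, that
$$\rho S\ge\kappa h(P).\tag{A10}$$
If $\rho<\kappa$, then (A3), (A10), and $I\le h(P)$ give
$$v\ge\kappa h(P)-\kappa\{h(P)-I\}=\kappa I,$$
which completes the proof.

The variable $V=U+\zeta$ has a smooth, positive, log-concave density. Hence $J=F'\circ F^{-1}$ is concave on $(0,1)$. With $p=F(0)=1-P$,
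$$\rho=\frac{J(p)}{p(1-p)},\qquad S=\int{\rm Cov}(1_{V>b},1_{V>0})\,db=\int_0^1\frac{\min(p,s)-ps}{J(s)}\,ds.$$
The tangent at $p$ gives $J(s)\le J(p)\ell(s)$, where $\ell$ is affine, nonnegative on $[0,1]$, and $\ell(p)=1$. Thus, for some $r\in[0,1]$,
$$\ell(s)=s\,\frac rp+(1-s)\frac{1-r}{1-p}.$$
Apply the identity
$$\int_0^1\{\min(p,s)-ps\}g''(s)\,ds=pg(1)+(1-p)g(0)-g(p)$$
to $g=\ell\log\ell$. Its right side is $D(r\|p)$. Also $g''=(\ell')^2/\ell$, with $\ell'=(r-p)/\{p(1-p)\}$. Therefore
$$\rho S\ge p(1-p)\frac{D(r\|p)}{(r-p)^2}\ge\frac{p(1-p)}{1-2p}\log\frac{1-p}p,$$
with limiting values at $r=p$ and $p=1/2$. The second step is the refined Pinsker inequality
$$D(r\|p)\ge\frac{(r-p)^2}{1-2p}\log\frac{1-p}p,$$
valid for all $r\in[0,1]$ (Hoeffding 1963; Ordentlich and Weinberger 2005).

Put $z=1-2p$. Expansion in powers of $z$ gives
$$\frac{2p(1-p)}{1-2p}\log\frac{1-p}p=1-\sum_{j\ge1}a_jz^{2j},\qquad \frac{h(p)}{\log2}=1-\sum_{j\ge1}b_jz^{2j},$$
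where
$$a_j=\frac2{4j^2-1},\qquad b_j=\frac1{2j(2j-1)\log2}.$$
Both sequences sum to $1$. The ratio $a_j/b_j=4j\log2/(2j+1)$ exceeds $1$ for $j\ge2$. Hence $\sum_j(a_j-b_j)z^{2j}\le z^2\sum_j(a_j-b_j)=0$. This proves (A10). ∎

**Proof of Theorem 4.** First let $\beta<\infty$. Let $Q$ be the posterior density given all $N$ outputs. Put $U_i=\beta f(x_i,w)$, $\bar w=E_Qw$, and $w_\lambda=\bar w+\lambda(w-\bar w)$.

A change of variables gives $E_Q[Q(w_\lambda)/Q(w)]\le\lambda^{-m}$. By Jensen's inequality,
$$E_Q\log\frac{q(w_\lambda)}{q(w)}+\sum_iE_Q\log\frac{p(y_i\mid x_i,w_\lambda)}{p(y_i\mid x_i,w)}\le-m\log\lambda.\tag{A11}$$
For $0<\lambda<1$, the first term is nonnegative, because
$$E_Q\log q(w_\lambda)\ge\lambda E_Q\log q(w)+(1-\lambda)\log q(\bar w)\ge E_Q\log q(w).$$
These expectations are finite, since $Q\le Cq$ and $q$ is log-concave. Drop that term, divide by $1-\lambda$, and let $\lambda\uparrow1$. Since $\log k$ is Lipschitz, dominated convergence gives
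$$\sum_i{\rm Cov}_Q(U_i,k(U_i))\le m.\tag{A12}$$

Condition on all outputs except $y_i$. The posterior is log-concave, because $k$ is. Thus $U_i$ is log-concave or constant. For this conditional law, the conditional expectation of the $i$th term in (A12) is $v$, and the information in $y_i$ about $w$ is $I$. Lemma 5 and averaging prove (5.2).

For $\beta=\infty$, write the $i$th term of (5.2) as $H(y_i\mid(y_j)_{j\ne i})-H(y_i\mid w)$. Both entropies converge as $\beta\to\infty$, by bounded convergence. So (5.2) holds in this case too.

Now take $N=t+1$ independent inputs. After averaging, every term of (5.2) equals $\langle e(t)\rangle_{\rm gen}-H_0$. This proves (5.3).

For a Gaussian prior, (A11) holds for all $\lambda>0$, with equality at $\lambda=1$. Its first term is $\frac12(1-\lambda^2)\,{\rm tr}(\Sigma^{-1}C_N)$. Differentiation at $\lambda=1$ shows that the left side of (A12) equals $m-{\rm tr}(\Sigma^{-1}C_N)$. Hence $\langle v\rangle=m^*/(t+1)$, and Lemma 5 gives the improved bound. Given the examples, the true machine is a posterior sample, so (A1) gives $\langle v\rangle=\langle\rho K_g\rangle$. ∎
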